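# Uniform convergence over time of nested particle filters without identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested particle filter of Crisan and Míguez approximates the posterior distribution of a static parameter recursively. It uses $N$ parameter particles, each redrawn ("jittered") with probability $\epsilon_N$ per step. We ask when it converges uniformly over time if the parameter is not identifiable, so that posterior uncertainty must be preserved for ever. We consider stationary, strongly mixing, Lipschitz state-space models on a compact parameter set, data generated by the model, and the expected Wasserstein error. Suppose that the data identify $q\ge1$ functions of the parameter in a regular way, but not the parameter itself, and that jittering preserves the prior in the unidentified directions. For $q=1$, uniform convergence holds if, and only if, $\epsilon_N\to0$ and $\sqrt N\epsilon_N\to\infty$. For $q=2$, it holds if $\epsilon_N\to0$ and $\epsilon_N\log N\to\infty$, and fails if $\epsilon_N=O((\log N)^{-3})$. For $q\ge3$, it fails for every sequence $\epsilon_N$. In particular, the originally prescribed range $\epsilon_N\le N^{-1/2}$ fails in all these models. We then remove the obstruction. If jittered particles restart from the initial law and the weights include a simple function of particle age, the filter with $\epsilon_N=N^{-1/2}$ converges uniformly over time for almost every true parameter, with no identifiability assumption.

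## 1 Introduction

A recursive Bayesian method has to learn what the data reveal about a parameter, and it has to remain uncertain about the rest. This paper studies the second requirement for the nested particle filter.

### 1.1 Background

Resampling depletes the parameter values held by a particle filter [3]. The SMC$^2$ method [4] replenishes them by processing past data again, so it is not recursive. The recursive alternative is to perturb them at random [5, 6]. The nested particle filter [1, 2] does this, and attaches an inner particle filter to each parameter value.

Theorem 1 of [1] states that this algorithm converges uniformly over time when $\epsilon_N\le N^{-1/2}$. It does not assume identifiability. It assumes instead that the Bayes recursion for the parameter forgets its initial law, uniformly over all initial laws. That recursion fixes every point mass. Hence the quantity $\mathcal S(h,T)$ in assumption A.1 of [1], which is required to vanish as $T\to\infty$, equals $\sup h-\inf h$. The assumption holds only for a one-point parameter set, and it remains to determine when the conclusion is true.

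Other long-time analyses of parameter learning concern concentration around the true, or best-fitting, parameter [7, 8]. This leaves out the main difficulty of models with redundant parameters or exchangeable labels. Their posterior converges to a non-degenerate law [12], and the data do not correct Monte Carlo errors in the unidentified directions. Time-uniform bounds for stable filters [9, 10] do not apply to a static parameter; see [11] for recent time-uniform perturbation theory.

### 1.2 Contributions

For regular non-identifiable models with strong mixing, we show that uniform convergence is governed by the number $q$ of *identifiable* coordinates. For prior-preserving jitter we find the exact condition on $\epsilon_N$ when $q=1$, and we locate it between two powers of $\log N$ when $q=2$. When $q\ge3$ no choice works. We also give an age-weighted variant that converges uniformly without any identifiability condition. All results hold for any number of inner particles.

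The jittered model is a Bayesian change-point model [13]. It is also a version, with random fitness, of Kingman's mutation–selection model, whose condensation criterion [14, 15] suggests the value $q=2$. The proofs borrow the martingales of unnormalised particle measures [10], the treatment of likelihood ratio fields in [16], and fractional moments as used for pinning models [17]. Favouring young individuals is a familiar device in evolutionary computation [18].

### 1.3 Organisation of the paper

Sections 2 and 3 describe the model and the algorithm. The results are summarised in Section 4 and proved in Section 5. Section 6 gives examples and Section 7 concludes. Two likelihood estimates are proved in the appendices.

## 2 Background

### 2.1 Notation

We write $(f,\mu)=\int f\,d\mu$. The Wasserstein distance $\mathsf d(\mu,\mu')$ is the supremum of $(h,\mu)-(h,\mu')$ over 1-Lipschitz functions $h$. Positive constants $c,C$ may change from line to line. They do not depend on time, the data, the numbers of particles or the jittering probability. We use $O_P$ and $o_P$ as usual, and "w.h.p." means with probability tending to one.

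### 2.2 State-space Markov models in discrete time

The parameter lies in a compact set $D\subset\mathbb R^d$ and has prior $\mu_0$. Given $\theta$, the state $X_t$ has transition density $\tau_\theta(x'|x)$ and the observation $Y_t$ has conditional density $g_\theta(y|x)$. Both densities refer to fixed probability measures. The chain is stationary, with marginal $\pi_\theta$, and we extend it to negative times.

Let $p_{s,t}(\theta)$ be the density of $Y_{s+1:t}$, evaluated at the data, with $p_{t,t}=1$. Put

$$w_{s,t}=(p_{s,t},\mu_0),\qquad \mu_{s,t}(d\theta)=\frac{p_{s,t}(\theta)\mu_0(d\theta)}{w_{s,t}},\qquad \Gamma_{s,t}=\frac{\|p_{s,t}\|_\infty}{w_{s,t}}.$$

The posterior is $\mu_t=\mu_{0,t}$ and the predictive likelihood is $u_t=p_{0,t}/p_{0,t-1}$. The data are generated with parameter $\theta_*$. The symbols $\mathbb P$ and $E$ refer to the data and the algorithm jointly. A subscript $\theta$ indicates data generated with parameter $\theta$.

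## 3 Nested particle filtering algorithm

### 3.1 The algorithm

A particle consists of a parameter $\theta$, an age $j\ge1$ and a cloud of $M$ states. Fix $b\ge0$ and $\epsilon=\epsilon_N\in(0,1)$.

**Algorithm 1.** At time 1, draw $N$ independent particles of age 1, each with $\theta\sim\mu_0$ and an i.i.d. cloud from $\pi_\theta$. At each time $t\ge1$:

1. Compute normalised weights
$$\omega_t^{(i)}\propto\big(1+1/j^{(i)}\big)^b\sum_{l=1}^Mg_{\theta^{(i)}}(Y_t|x^{(i,l)})$$
and output $\mu_t^N=\sum_i\omega_t^{(i)}\delta_{\theta^{(i)}}$.
2. Resample each cloud multinomially, in proportion to the likelihood. Then select $N$ particles independently according to $\omega_t$.
3. Move the selected particles independently. With probability $1-\epsilon$, a particle keeps $\theta$, adds one to its age and propagates its cloud with $\tau_\theta$. Otherwise it *jumps*, and its age becomes 1.

The jumps follow one of two rules.

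- **(J1)** Draw $\theta'\sim\bar\kappa^\theta$, where $c\mu_0\le\bar\kappa^\theta\le C\mu_0$, and propagate the cloud with $\tau_{\theta'}$.
- **(J2)** Draw $\theta'\sim\mu_0$ and a new cloud from $\pi_{\theta'}$.

With $b=0$ and (J1), this is Algorithm 2 of [1], apart from the initialisation. The truncated Gaussian kernel in the experiments of [1] satisfies (J1). Taking the output after selection, as is done there, changes integrals of bounded functions by $O(N^{-1/2})$ in mean. The cost is $O(NM)$ per step.

### 3.2 Feynman–Kac notation

Let $z=(\theta,x,j)$, $G_t(z)=(1+1/j)^bg_\theta(Y_t|x)$ and $\Pi(dz)=\mu_0(d\theta)\pi_\theta(dx)\delta_1(dj)$. Step 3 moves each point $z$ with a kernel

$$\mathsf P=(1-\epsilon)\mathsf P_0+\epsilon\mathsf J,$$

where $\mathsf J$ describes a jump. Let $\eta_t^N$ be the empirical measure of the $NM$ points at time $t$ before step 2, and let $\phi_t^N\propto G_t\eta_t^N$. The $\sigma$-algebra $\mathcal G_t$ is generated by the particles up to that moment and by *all* the data.

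## 4 Summary of theoretical results

We say that the filter converges uniformly over time if

$$\mathcal E_N=\sup_{t\ge1}E\,\mathsf d(\mu_t^N,\mu_t)\longrightarrow0.$$

This is weaker than the conclusion of [1, Theorem 1], which concerns each fixed data sequence. The number $M=M_N\ge1$ is arbitrary. The assumptions, stated in Section 5.1, are strong mixing (A.1), Lipschitz continuity and a lower bound on the prior (A.2), and regular identification of $q$ coordinates (A.3). Prior-preserving jumps are also defined there.

**Result 1** (Theorems 1 and 2). *Assume A.1–A.3, $b=0$, prior-preserving jumps, and that the limiting posterior is not a point mass.*

| | $\mathcal E_N\to0$ | $\mathcal E_N\not\to0$ |
|---|---|---|
| $q=1$ | $\epsilon_N\to0$ and $\sqrt N\epsilon_N\to\infty$ | every other sequence |
| $q=2$ | $\epsilon_N\to0$ and $\epsilon_N\log N\to\infty$ | $\epsilon_N\not\to0$, or $\epsilon_N=O((\log N)^{-3})$ |
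| $q\ge3$ | never | every sequence |

*The last column holds for all jumps of type (J1) or (J2).*

**Result 2** (Theorem 3). *Assume only A.1 and A.2. With (J2), $b=2d$ and $\epsilon_N=N^{-1/2}$, we have $\mathcal E_N\to0$ for $\mu_0$-almost every $\theta_*$.*

The following heuristic explains the table. Relative to a well-placed old particle, the particles that jumped $k$ steps ago have total weight of order $\epsilon k^{-q/2}$. The population is renewed once these weights add up to one. This takes $\epsilon^{-2}$ steps if $q=1$, and for small $\epsilon$ it never happens if $q\ge3$. Renewal has to occur before resampling destroys the unidentified part of the posterior, which takes at most about $N$ steps. The age weights multiply $k^{-q/2}$ by $k^b$.

## 5 Uniform convergence over time

### 5.1 Notation and assumptions

**A.1.** There is $a\ge1$ such that $a^{-1}\le\tau_\theta,g_\theta\le a$ for every $\theta$.

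**A.2.** The functions $\tau_\theta(x'|x)$ and $g_\theta(y|x)$ are Lipschitz in $\theta$, uniformly in their other arguments. Every ball of radius $r\le1$ centred in $D$ has prior mass at least $cr^d$.

**A.3.** There is a Lipschitz map $\psi:D\to\mathbb R^q$, $q\ge1$, with the following properties. We write $\varrho(\theta)=\|\psi(\theta)-\psi(\theta_*)\|$.

1. $|\log u_t(\theta)-\log u_t(\theta')|\le C\|\psi(\theta)-\psi(\theta')\|$ for all $t,\theta,\theta'$ and all data.
2. Some bounded, finite-dimensional statistic $\varphi(Y_{1:n_0})$ satisfies $\|E_\theta\varphi-E_{\theta_*}\varphi\|\ge\varrho(\theta)$ for all $\theta$.
3. On a neighbourhood of $\psi(\theta_*)$, the prior law of $\psi$ has a density bounded away from zero and infinity.
4. The conditional prior $\mu_0^v=\mu_0(\cdot\,|\psi=v)$ has a version that is weakly continuous at $\psi(\theta_*)$. Its value there is denoted $\mu_\infty$.

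Jumps are **prior-preserving** if they follow (J2), or if they follow (J1) with $\bar\kappa^\theta=\mu_0$ and $\tau_\theta,g_\theta$ depend on $\theta$ only through $\psi(\theta)$.

Assumptions A.1 and A.2 are in force throughout. They imply

$$c\,\Pi\le\mathsf J(z,\cdot)\le C\,\Pi.\tag{1}$$

We take $\epsilon\le1/2$, except in the first step of the proof of Theorem 2.

### 5.2 Auxiliary results

**Lemma 1.** *For $r\le s<t$ and all data,*

$$a^{-2}\le\frac{p_{r,t}(\theta)}{p_{r,s}(\theta)p_{s,t}(\theta)}\le a^2,\qquad p_\theta(Y_{s+1:t}|X_{s+1}=x)\le a^4p_{s,t}(\theta).\tag{2}$$

*Moreover, $\log u_t$ is Lipschitz uniformly in $t$, and $\Gamma_{s,t}\le C(t-s)^d$.*

**Proof:** The law of $X_{s+1}$ given the past has a density in $[a^{-1},a]$, and so does $\pi_\theta$. This gives the first part of (2). Changing $x$ alters one observation density and one transition density, which gives the second.

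Under A.1, the $k$-step prediction map of the filter is Lipschitz in total variation with constant $C\rho^k$, for some $\rho<1$ ([9]; see also [1, Lemma 2]). Replacing $\theta$ by $\theta'$ changes $\pi_\theta$ and each one-step map by at most $C\|\theta-\theta'\|$. Summing the geometric series shows that $\log u_t$ is uniformly Lipschitz. Hence $p_{s,t}\ge c\|p_{s,t}\|_\infty$ on a ball of radius $1/(t-s)$, and A.2 bounds $\Gamma_{s,t}$. $\Box$

By (2), if $\zeta_0,\dots,\zeta_n\ge0$ are functions of disjoint, consecutive blocks of data, then

$$E\prod_i\zeta_i\le a^{2n}\prod_iE\zeta_i.\tag{3}$$

Put $L_{s,t}(\theta)=p_{s,t}(\theta)/p_{s,t}(\theta_*)$ and $W_{s,t}=(L_{s,t},\mu_0)$. Let $\mathcal I_K$ be the set of intervals $(s,t]\subset(0,2K]$ of length greater than $K/2$.

**Lemma 2.** *Assume A.3. There are random variables $\Xi_K$, with $\sup_KEe^{p\Xi_K}<\infty$ for every $p>0$, such that:*

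*(a) $|\log L_{s,t}(\theta)|\le\Xi_K$ whenever $0\le s\le t\le2K$ and $\varrho(\theta)\le K^{-1/2}$. In particular, $W_{s,t}\ge cK^{-q/2}e^{-\Xi_K}$.*

*(b) $\Gamma_{s,t}\le K^{q/2}e^{\Xi_K}$ for $(s,t]\in\mathcal I_K$.*

*(c) For every $x\ge0$,*
$$E\max_{(s,t]\in\mathcal I_K}\Big(K^{q/2}\int_{\varrho\ge x/\sqrt K}L_{s,t}\,d\mu_0\Big)^{1/4}\le Ce^{-cx^2}.$$

The proof is in Appendix A. A probability is at most its eighth root, so (a), (c) and the Cauchy–Schwarz inequality give $E\mu_{t-k,t}(\varrho\ge k^{-1/4})\le Ce^{-c\sqrt k}$. This is summable in $k$. For continuous $h$, put $\bar h(\theta)=|(h,\mu_0^{\psi(\theta)})-(h,\mu_\infty)|$. Then A.3(4) yields

$$\lim_{k_0\to\infty}\ \sup_tE\sup_{k>k_0}(\bar h,\mu_{t-k,t})=0.\tag{4}$$

The likelihood is a function of $\psi$, so in particular $\mu_t\to\mu_\infty$ weakly, in probability.

The *weight* of a set of paths of the chain $\mathsf P$ is the expectation, over that set, of the product of the potentials $G$. Let $b=0$ and start the chain from $\Pi$ at time $s_0+1$. A *jump at $s$* is a jump between times $s$ and $s+1$. By (1) and (2), there is a constant $C_1$ such that the paths up to time $t=s_{n+1}$ which jump exactly at $s_1<\dots<s_n$ have weight at most

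$$(1-\epsilon)^{t-s_0-1}p_{s_0,t}(\theta_*)\,(C_1\epsilon/2)^n\prod_{i=0}^nW_{s_i,s_{i+1}}.\tag{5}$$

Define $U_{t,t}=1$ and, for $s<t$,

$$R_{s,t}=\sum_{n\ge1}(C_1\epsilon)^n\sum_{s=s_0<\dots<s_{n+1}=t}\ \prod_{i=0}^nW_{s_i,s_{i+1}},\qquad U_{s,t}=W_{s,t}+R_{s,t}.$$

**Lemma 3.** *Assume A.3.*

*(a) Let $q\le2$ and $B\ge1$. Put $v(k)=CB^q\{k^{-1}\log(eT/k)\}^{q/2}$ and $\bar v=\sum_{k\le T}v(k)$. There are events $\Omega_{B,T}$, whose probability tends to one as $B\to\infty$ uniformly in $T$, such that for $1\le s\le T$ and $\epsilon\bar v\le c$,*
$$E[W_{0,s};\Omega_{B,T}]\le v(s),\qquad E[R_{0,s};\Omega_{B,T}]\le C\epsilon\bar v\,v(s).$$

*(b) If $q=1$ and $\beta$ is fixed, the variables $\epsilon\sum_{0\le s<T}U_{s,T}$ with $\epsilon^2T\le\beta$ form a tight family.*

*(c) If $q=2$, then $\sum_{s\le T}W_{0,s}$ is $O_P(\log T\log\log T)$, and it exceeds $c\log T\log\log T$ w.h.p.*

*(d) If $q\ge3$ and $\epsilon\le c$, then $EW_{0,s}^{3/4}\le Cs^{-3q/8}$ and $ER_{0,s}^{3/4}\le C\epsilon^{3/4}s^{-3q/8}$.*

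The proof is in Appendix B.

### 5.3 The error over a window

Fix $0\le r<t$. Start the chain $\mathsf P$ from $\phi_r^N$ at time $r$. If $r=0$, start it from $\Pi$ at time 1 and count time 0 as a jump. Let $Z_{r,s}$ be the total weight of its paths for the potentials $G_{r+1},\dots,G_s$, with $Z_{r,r}=1$. Let $\mathbb Q$ be the normalised weighted law of the path up to time $t$. A *segment* is an interval $(s,s']$ from one jump to the next, or from the last jump to $t$. Put

$$Z^N_{r,s}=\prod_{n=r+1}^s(G_n,\eta_n^N).$$

Given a bounded function $f_t\ge0$, define $f_s=G_s\mathsf Pf_{s+1}$ and

$$F_s=Z^N_{r,s-1}(f_s,\eta_s^N)\quad(r<s\le t),\qquad F_r=E[F_{r+1}|\mathcal G_r].$$

When $F_r>0$, put

$$V=\frac1{F_r}\sum_{s=r}^{t-1}Z_{r,s}\|f_{s+1}\|_\infty.$$

**Lemma 4.** *The sequence $F_s$ is a martingale. If $F'$ is defined in the same way from $0\le f_t'\le f_t$, then for $0<\delta\le1$,*

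$$\mathbb P\Big(\max_s|F'_s-F'_r|>\delta F_r\ \Big|\ \mathcal G_r\Big)\le\frac{CV}{N\delta^2}.$$

**Proof:** Let $f\ge0$, and let $\chi_i$ be the average of $\mathsf Pf$ over the $i$th resampled cloud. Given $\mathcal G_s$, the $\chi_i$ are independent and lie in $[0,\|f\|_\infty]$. The sum $\sum_i\omega_s^{(i)}\chi_i$ has mean $(\mathsf Pf,\phi_s^N)$. Given also the resampled clouds, $(f,\eta_{s+1}^N)$ is an average of $N$ i.i.d. variables in the same interval, whose mean is that sum. Therefore $(f,\eta^N_{s+1})$ has conditional mean $(\mathsf Pf,\phi_s^N)$ and conditional variance at most

$$\Big(\frac1N+\max_i\omega_s^{(i)}\Big)\|f\|_\infty(\mathsf Pf,\phi_s^N).\tag{6}$$

Here $\max_i\omega_s^{(i)}\le C/N$. The initial draw satisfies the analogous bound.

It follows that $F$ and $F'$ are martingales and that $E[Z^N_{r,s}|\mathcal G_r]=Z_{r,s}$. Their increments have conditional variance at most $CN^{-1}Z^N_{r,s}\|f_{s+1}\|_\infty F_s$. Stop both when $F_s$ first exceeds $2F_r$. The stopped martingales have variance at most $CVF_r^2/N$. Doob's inequality bounds both the probability of stopping and the deviation of the stopped $F'$. $\Box$

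**Lemma 5.** *Let $f_t=G_t$ and $T=t-r$. For all data and every $\phi_r^N$:*

*(a) $\displaystyle V\le\frac C\epsilon\,\mathbb Q\Big[\sum_{\text{segments }(s,s']}\Gamma_{s,s'}\Big]\le\frac{CT^d}\epsilon$.*

*(b) If $T\ge2$, then $\displaystyle\mathbb Q(\text{no jump})\le C\Big(\epsilon\sum_{k\le T/2}k^b/\Gamma_{t-k,t}\Big)^{-1}$.*

*(c) $\mathbb Q(\text{jump at }t-k)\le\epsilon C^k$ whenever $t-k\ge1$.*

**Proof:** Over $k$ steps without a jump, a path of initial age $j$ collects the age factor $(1+k/j)^b$. This is largest for $j=1$.

(a) Write $f_{s+1}=\sum_{s'}f_{s+1}^{s'}$, where $s'$ is the time of the next jump, or $s'=t$ if there is none. By (1) and (2),
$$\|f_{s+1}^{s'}\|_\infty\le C\Gamma_{s,s'}(f_{s+1}^{s'},\Pi).$$
By (1) again,
$$\mathbb Q\big((s,s']\text{ is a segment}\big)\ge c\epsilon Z_{r,s}(f_{s+1}^{s'},\Pi)/Z_{r,t}.$$
Since $F_r=Z_{r,t}$, summation gives the first inequality. The second follows from Lemma 1, as the segment lengths add up to at most $T$.

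(b) We may assume $r\ge1$. Let $y_s$ be the weight, up to time $s$, of the paths without jumps. Take $s=t-k$ with $k\le T/2$. These paths have age at least $k$ at time $s+1$, so
$$y_t\le Cy_s(1-\epsilon)^k\Gamma_{s,t}w_{s,t}.$$
The paths whose only jump is at $s$ have weight at least $c\epsilon y_s(1-\epsilon)^kk^bw_{s,t}$, hence at least $c\epsilon y_tk^b/\Gamma_{s,t}$. These sets are disjoint, and we sum over $k$.

(c) The event has weight at most $Z_{r,t-k}\,\epsilon(2^ba)^k$, while $Z_{r,t}\ge Z_{r,t-k}a^{-k}$. $\Box$

Let $\nu_k$ be the $\mathbb Q$-law of the final parameter, given that the last jump is at $t-k$. If $r=0$, then $\nu_t=\mu_t$. Take $0\le h\le1$ and apply Lemma 4 to $G_t$ and $hG_t$, with $\delta=(V/N)^{1/3}$ when this is at most $1/2$. Conditioning on the last jump and using Lemma 5(c), we obtain, for every $k_0$,

$$E|(h,\mu_t^N)-(h,\mu_t)|\le CE\big[1\wedge(V/N)^{1/3}\big]+E\,\mathbb Q(\text{no jump})+\epsilon C^{k_0}+E\max_{k_0<k\le t-r}|(h,\nu_k)-(h,\mu_t)|.\tag{7}$$

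The second term vanishes when $r=0$, and an empty maximum is zero.

The exact threshold for $q=1$ requires a bound on $V$ with no logarithmic loss, valid whatever the state of the particles at time $r$.

**Lemma 6.** *Assume A.3 with $q=1$, let $b=0$ and $f_t=G_t$, and fix $\beta$. If $\epsilon^2(t-r)\le\beta$, then $\epsilon^2V$ is bounded by a function of the data alone, and these functions form a tight family.*

**Proof:** By stationarity, we may label the window $(0,T]$. Let $K<2T$ run over the powers of two. Every interval in the window with length in $(K/2,K]$ belongs to one of at most $3T/K$ translates of $\mathcal I_K$. Apply Markov's inequality to the eighth power in Lemma 2(b), and to Lemma 2(c) with $x=0$. For $\zeta\ge1$, the bounds

$$\Gamma_{s,s'}\le\zeta K^{1/2}(T/K)^{1/4},\qquad W_{s,s'}\le\zeta K^{-1/2}(T/K)^8\tag{8}$$

then hold for all such intervals and all $K$, outside an event of probability at most $C\zeta^{-1/4}\sum_KK/T\le C\zeta^{-1/4}$. Thus (8) holds with a tight random $\zeta$. By Lemmas 2(a) and 3(b), we can enlarge $\zeta$ so that also

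$$\min_sW_{s,T}\ge\zeta^{-1}T^{-1/2},\qquad \epsilon\sum_{s<T}U_{s,T}\le\zeta.$$

Let $n_K$ be the number of segments longer than $K/2$. Condition $\mathbb Q$ on the first such segment beginning at $s$, and on the jump times before $s$. Let $n$ be the number of jumps after $s$, so that $n_K\le1+n$. The pattern with no further jump is compatible with the conditioning. Comparing every other pattern with it, by (1) and (5), gives

$$\mathbb Q[2^n\,|\,\cdot\,]\le1+\frac{C\epsilon}{W_{s,T}}\sum_{s+K/2<s'<T}W_{s,s'}U_{s',T}\le1+C\zeta^3(T/K)^9.$$

Jensen's inequality now bounds $\mathbb Q[n_K]$. By Lemma 5(a) and (8),

$$V\le\frac{C\zeta\sqrt T}\epsilon\sum_K(K/T)^{1/4}\Big\{1+\log_2\big(1+C\zeta^3(T/K)^9\big)\Big\}\le\frac{C\sqrt\beta\,\zeta(1+\log\zeta)}{\epsilon^2}.\qquad\Box$$

### 5.4 Sufficient conditions

**Theorem 1.** *Assume A.1–A.3, $b=0$, prior-preserving jumps and $\epsilon_N\to0$. Then $\mathcal E_N\to0$ if $q=1$ and $N\epsilon_N^2\to\infty$, or if $q=2$ and $\epsilon_N\log N\to\infty$.*

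**Proof:** By the Arzelà–Ascoli theorem, it suffices to treat one continuous function $h:D\to[0,1]$. We use (7) with $r=\max(t-T,0)$, where $T$ is chosen below.

For prior-preserving jumps, $d\nu_k/d\mu_0$ is a function of $\psi$, and $\nu_k\le a^4\mu_{t-k,t}$ by A.1. Hence $|(h,\nu_k)-(h,\mu_\infty)|\le a^4(\bar h,\mu_{t-k,t})$, and likewise $|(h,\mu_t)-(h,\mu_\infty)|\le(\bar h,\mu_t)$. By (4), the last term of (7) tends to zero as $k_0\to\infty$, uniformly in $t$ and $N$. For fixed $k_0$, the third term tends to zero as $N\to\infty$.

Lemma 2(b) gives $\mathbb P(\Gamma_{t-k,t}>xk^{q/2})\le C/x$. Outside an event of probability $C/x$, the indices where this happens therefore carry at most half of $\sum_{k\le T/2}k^{-q/2}$. Lemma 5(b) yields, uniformly in $t$,

$$\mathbb Q(\text{no jump})=O_P\Big(\big(\epsilon\textstyle\sum_{k\le T/2}k^{-q/2}\big)^{-1}\Big).\tag{9}$$

If $q=1$, take $T=\lfloor\beta/\epsilon^2\rfloor$. For fixed $\beta$, Lemma 6 gives $V/N\to0$ in probability, uniformly in $t$. The right side of (9) is $O_P(\beta^{-1/2})$. Let $N\to\infty$, and then let $\beta,k_0\to\infty$.

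If $q=2$, take $T=\lfloor N^{1/(2d)}\rfloor$. Lemma 5(a) gives $V/N\le C/(\epsilon\sqrt N)\to0$, and (9) is $O_P(1/(\epsilon\log N))$. $\Box$

### 5.5 Necessary conditions

**Theorem 2.** *Assume A.1–A.3 and $b=0$, with jumps of type (J1) or (J2). Then $\mathcal E_N\ge c\epsilon_N$. If $\mu_\infty$ is not a point mass, then $\liminf\mathcal E_N>0$ along any sequence $N\to\infty$ for which one of the following holds:*

- *$q=1$ and $\epsilon_N=O(N^{-1/2})$;*
- *$q=2$ and $\epsilon_N=O((\log N)^{-3})$;*
- *$q\ge3$.*

The proof modifies the selection step so that the filter loses part of the posterior. The modification has little relative entropy, so the original filter makes the same error with appreciable probability.

**Proof:** *Step 1: reduction.* All weights are at least $a^{-2}/N$, so $E(\varrho,\mu_t^N)\ge c\epsilon(\varrho,\mu_0)$ for $t\ge2$. The function $\varrho$ is Lipschitz, $(\varrho,\mu_0)>0$ and $E(\varrho,\mu_t)\to0$. Hence $\mathcal E_N\ge c\epsilon$.

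Suppose that $\mathcal E_N\to0$ along a subsequence, so that $\epsilon\to0$ too. Choose $m=m_N\to\infty$ so slowly that

$$m\le\log\log N,\qquad \mathcal E_N\exp(2m^{q+3})\to0.\tag{10}$$

Put $B=m^{1/8}$ and $H=\log\log m$. Define $\Sigma$, $T$ and numbers $\ell_s$, $1\le s<T$, as follows, where $T_0=\lfloor N^{1/(d+8)}\rfloor$.

| | $\Sigma$ | $T$ | $\ell_s$ |
|---|---|---|---|
| $q=1$ | $\sqrt T$ | $\lfloor N/m\rfloor$ | $T^{-1/2}$ |
| $q=2$ | $\log N\log\log N$ | $\lfloor N/(m\Sigma)\rfloor$ | $W_{0,s}1\{s\le T_0\}$ |
| $q\ge3$ | $1$ | $\lfloor(N/m)^{2/q}\rfloor$ | $1\{s=1\}$ |

In every case $NT^{-q/2}\sim m\Sigma$. Also $\sum_s\ell_s\ge c\Sigma$ w.h.p., by Lemma 3(c) when $q=2$. We claim that

$$R_{0,T}=o_P(T^{-q/2}),\qquad \sum_{s=0}^TU_{0,s}=O_P(B\Sigma).\tag{11}$$

For $q=1$, this follows from Lemma 3(a), because $\bar v\le CB\sqrt T$ and $\epsilon\bar v\le CB/\sqrt m$. For $q=2$, we have $\bar v\le CB^2\log^2N$. Lemma 3(a) then gives $R_{0,T}=O_P(B^4/(T\log N))$ and $\sum_sR_{0,s}=O_P(B^4\log N)$, and Lemma 3(c) deals with $\sum_sW_{0,s}$. For $q\ge3$, use Lemma 3(d), the subadditivity of $x^{3/4}$ and $3q/8>1$.

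*Step 2: the modified filter.* Since $\mu_\infty$ is not a point mass, there is an open ball $\mathcal O$ such that $\mathcal O$ and the complement of its closure both have positive $\mu_\infty$-mass. Let

$$\mathcal A=\mathcal O\cap\{\varrho\le m/\sqrt T\},\qquad \mathcal B=\{\varrho\le1/\sqrt T\}\setminus\mathcal O.$$

By A.3(3) and A.3(4), $\mu_0(\mathcal B)\ge cT^{-q/2}$ for large $N$. Put $\gamma_s=H\ell_s/\sum_n\ell_n$ for $s<T$, and $\gamma_T=0$. Replace the potentials by

$$G'_s(z)=G_s(z)\exp\big(-\gamma_s1\{\theta\in\mathcal A,\ j=s\}\big).$$

This penalises the particles in $\mathcal A$ that have never jumped, and it changes only the outer selection probabilities. Let $\mathbb P'$ be the resulting joint law. The data have the same law as before, and $\mu_T^N$ is the same function of the particles.

By (6), Lemma 4 holds under $\mathbb P'$ with $C$ replaced by $Ce^H$. Using the modified potentials, put

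$$U_s^N=Z^N_{0,s}\big/\big\{(1-\epsilon)^{s-1}p_{0,s}(\theta_*)\big\}.$$

Since $G'_s\le G_s$, (5) gives $E'[U_s^N|Y]\le U_{0,s}$.

*Step 3: lower bounds on $U_s^N$.* Apply Lemma 4 with $r=0$ and $f_T=G_T1\{\theta\in\mathcal B,\ j=T\}$. Only unpenalised paths without jumps contribute. By (2) and Lemma 2(a),

$$F_0\ge c(1-\epsilon)^{T-1}p_{0,T}(\theta_*)e^{-\Xi_T}T^{-q/2},\qquad \|f_{s+1}\|_\infty\le C(1-\epsilon)^{T-s-1}p_{s,T}(\theta_*)e^{\Xi_T}.$$

By (11), $V=O_P(B\Sigma T^{q/2})=O_P(BN/m)$, so $e^HV/N\to0$ in probability. Thus $\min_sF_s\ge F_0/2$ w.h.p. We have $F_s\le Z^N_{0,s}\|f_{s+1}\|_\infty$ for $s<T$, and $F_T\le Z^N_{0,T}$. Therefore, w.h.p. under $\mathbb P'$,

$$\min_{1\le s\le T}U_s^N\ge ce^{-2\Xi_T}T^{-q/2}.\tag{12}$$

We also have, w.h.p. under $\mathbb P'$,

$$U_s^N\ge\ell_s/m\quad\text{for all }1\le s<T.\tag{13}$$

For $q=1$ this follows from (12). For $q\ge3$ it follows from $U_1^N\ge a^{-2}e^{-H}$.

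For $q=2$, apply Lemma 4 to $f_t=G'_t1\{j=t\}$ for each $t\le T_0$. W.h.p. we have $\sum_{s\le T_0}U_{0,s}\le T_0$ and $T_0^{-2}\le W_{s,t}\le T_0^3$ for all $0\le s<t\le T_0$. These bounds come from (11), Lemma 2(a) and $EW_{s,t}=1$. Lemma 1 then gives $V\le Ce^HT_0^{d+6}$. Hence $U_t^N\ge\frac12e^{-H}W_{0,t}$ for all $t\le T_0$, outside a further event of probability at most $Ce^{2H}T_0^{d+7}/N\to0$. This proves (13).

*Step 4: the modified filter is wrong.* Separate the particles in $\mathcal O$ into those that are penalised, the others that have never jumped, and those that have jumped. The martingale property gives

$$E'[U_T^N\mu_T^N(\mathcal O)\,|\,Y]\le e^{-H}W_{0,T}+\int_{\varrho>m/\sqrt T}L_{0,T}\,d\mu_0+R_{0,T}.$$

The right side is $o_P(T^{-q/2})$ by Lemma 2(c) and (11). By (12), $\mu_T^N(\mathcal O)\to0$ in $\mathbb P'$-probability.

The function $h=\operatorname{dist}(\cdot,D\setminus\mathcal O)$ is 1-Lipschitz, and $(h,\mu_T)\to(h,\mu_\infty)=:2c_0>0$ in probability. So the event $\mathsf E=\{\mathsf d(\mu_T^N,\mu_T)\ge c_0\}$ satisfies $\mathbb P'(\mathsf E)\to1$.

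*Step 5: the entropy cost.* Let $\alpha_s$ be the total modified selection probability of the penalised particles at time $s$. One modified selection has relative entropy

$$\log\{1+\alpha_s(e^{\gamma_s}-1)\}-\gamma_s\alpha_s\le e^H\gamma_s^2\alpha_s$$

with respect to an original selection. The sum over all selections is at most $\mathcal K=e^HN\sum_s\gamma_s^2\alpha_s$. On the event (13),

$$\mathcal K\le\frac{e^HH^2mN}{(\sum_s\ell_s)^2}\sum_s\ell_sU_s^N\alpha_s.$$

Now $E'[U_s^N\alpha_s|Y]\le\int_{\mathcal A}L_{0,s}\,d\mu_0$. This integral is a non-negative martingale in $s$, so its maximum is $O_P(\mu_0(\mathcal A))=O_P(m^qT^{-q/2})$. Consequently $\mathcal K=O_{P'}(e^HH^2m^{q+2})$, and $\mathcal K\le m^{q+3}$ w.h.p.

Let $\mathbb P''$ use the modified selections until the partial sum in $\mathcal K$ would exceed $m^{q+3}$, and the original ones from then on. By the chain rule, its entropy relative to $\mathbb P$ is at most $m^{q+3}$. For large $N$,
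$$\mathbb P''(\mathsf E)\ge\mathbb P'(\mathsf E,\ \mathcal K\le m^{q+3})\ge\tfrac12.$$
The data-processing inequality for the indicator of $\mathsf E$ gives

$$\tfrac12\log\frac1{\mathbb P(\mathsf E)}\le m^{q+3}+\log2.$$

Thus $\mathcal E_N\ge\frac14c_0\exp(-2m^{q+3})$, which contradicts (10). $\Box$

If $\sqrt N\epsilon_N\not\to\infty$, it is bounded along a subsequence. Theorems 1 and 2 therefore give the equivalence in Result 1.

### 5.6 Uniform convergence with age weights

**Theorem 3.** *Assume A.1 and A.2. Use (J2) with a fixed $b\ge d$, and let*

$$\epsilon_N\to0,\qquad N\epsilon_N^{(b+1)/(b+1-d)}\to\infty.$$

*For every bounded Borel function $h$, and for $\mu_0$-almost every $\theta_*$,*

$$\lim_{N\to\infty}\sup_{t\ge1}E|(h,\mu_t^N)-(h,\mu_t)|^p=0\qquad(p\ge1).$$

*The same limit holds when $\theta_*$ is drawn from the prior. Moreover, $\mathcal E_N\to0$ for $\mu_0$-almost every $\theta_*$.*

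**Proof:** It suffices to take $0\le h\le1$ and $p=1$. Use (7) with $T=\lceil\beta\epsilon^{-1/(b+1-d)}\rceil$, $\beta\ge2$, and $r=\max(t-T,0)$. Lemmas 1 and 5 give, for all data,

$$V\le C\beta^d\epsilon^{-(b+1)/(b+1-d)},\qquad \mathbb Q(\text{no jump})\le C/\beta.$$

Under (J2) we have $\nu_k=\mu_{t-k,t}$, since the age factor does not depend on $\theta$. By stationarity, the last term of (7) is at most

$$E\sup_{k,k'>k_0}|(h,\mu_{-k,0})-(h,\mu_{-k',0})|.\tag{14}$$

If the parameter $\Theta$ is drawn from $\mu_0$, then $(h,\mu_{-k,0})$ is the conditional expectation of $h(\Theta)$ given $Y_{-k+1:0}$. It is a bounded martingale in $k$, so it converges almost surely. By Fubini's theorem and dominated convergence, (14) tends to zero as $k_0\to\infty$, for $\mu_0$-almost every $\theta_*$.

Let $N\to\infty$ in (7), and then let $\beta,k_0\to\infty$. Dominated convergence gives the statement averaged over the prior. A countable dense family of Lipschitz functions gives the last statement. $\Box$

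Result 2 follows because $(2d+1)/(d+1)<2$.

## 6 Examples

Let $X_t$ be the symmetric chain on $\{-1,1\}$ with $E[X_{t+1}|X_t]=X_t/2$. It is observed by $q$ conditionally independent sensors $Y_t^i\in\{-1,1\}$. In both examples, the prior is uniform and $\theta_*$ is an interior point.

**Redundant gains.** Let $D=[1/4,3/4]^{2q}$ and $E[Y_t^i|X_t]=\psi_iX_t$, where $\psi_i=\theta_{2i-1}\theta_{2i}$. The limit $\mu_\infty$ is carried by a product of arcs of hyperbolas.

**Label switching.** Let $D=[1/4,3/4]^q\cup[-3/4,-1/4]^q$, $E[Y_t^i|X_t]=\theta_iX_t$ and $\psi_i=|\theta_i|$. Here $\mu_\infty=\frac12(\delta_{\theta_*}+\delta_{-\theta_*})$.

Assumptions A.1 and A.2 are immediate. Lemma 1, applied to the model parametrised by $\psi$, gives A.3(1). The identities $E_\theta[Y_1^iY_2^i]=\psi_i^2/2$ give A.3(2), after rescaling the statistic. A change of variables gives A.3(3) and A.3(4). Rule (J2) is prior-preserving in both examples, and so is (J1) with $\bar\kappa^\theta=\mu_0$ in the first.

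With these jumps and $b=0$, the filter can be tuned to converge uniformly for one or two sensors. It cannot be so tuned for three or more. The age-weighted filter converges uniformly for any number of sensors, for almost every $\theta_*$.

## 7 Conclusions

In a regular, strongly mixing, non-identifiable model, jittering is needed to correct Monte Carlo error in the directions that the data do not constrain. The range $\epsilon_N\le N^{-1/2}$ is always too small for this. Larger probabilities of prior-preserving jumps succeed when one or two coordinates are identifiable, and no probability succeeds when three or more are. Age weights with restarted jumps remove this restriction at the same order of cost.

The results concern weak convergence, averaged over data generated by the model, and we have not derived rates for $\mathcal E_N$. For $q=2$, the exact threshold between $(\log N)^{-3}$ and $(\log N)^{-1}$ remains open.

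## Appendix A. Proof of Lemma 2

**Tests.** Put
$$S_{s,t}=\Big\|\sum_{n=s}^{t-n_0}\{\varphi(Y_{n+1:n+n_0})-E_{\theta_*}\varphi\}\Big\|,$$
with an empty sum equal to zero. Under A.1, the chain of blocks of $(X,Y)$ is uniformly ergodic, uniformly in $\theta$. Its Poisson equation has a bounded solution. So, under $\mathbb P_\theta$, the partial sums of $\varphi-E_\theta\varphi$ differ by a bounded amount from a martingale with bounded increments. The maximal Azuma–Hoeffding inequality and A.3(2) give

$$\mathbb P\Big(\max_{0\le s<t\le k}S_{s,t}>x\sqrt k\Big)\le Ce^{-cx^2},\tag{15}$$

$$\mathbb P_\theta(S_{0,k}\le x\sqrt k)\le Ce^{-ck\varrho(\theta)^2}\quad\text{if }\sqrt k\varrho(\theta)\ge4x.\tag{16}$$

For (16), the sum has at least $k/2$ terms when $k\ge2n_0$, and smaller $k$ are absorbed in $C$. Taking $x=\sqrt k\varrho(\theta)/4$ and applying the Cauchy–Schwarz inequality on each side of the test gives

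$$EL_{0,k}(\theta)^{1/2}\le Ce^{-ck\varrho(\theta)^2}.\tag{17}$$

**Oscillations.** All quantities in the lemma are bounded when $K<4$, so let $K\ge4$. Choose a maximal $K^{-1/2}$-separated set $\{\psi(\theta_i)\}$ in $\psi(D)$, with $\theta_0=\theta_*$. The sets
$$D_i=\{\theta:\|\psi(\theta)-\psi(\theta_i)\|\le K^{-1/2}\}$$
cover $D$. Put $d_i=\sqrt K\varrho(\theta_i)$. At most $C(1+x)^q$ indices have $d_i\le x$, and $\mu_0(D_i)\le C(1+d_i)^qK^{-q/2}$. Let

$$\Delta_i=\max_{0\le s\le t\le2K}\ \sup_{\theta\in D_i}|\log L_{s,t}(\theta)-\log L_{s,t}(\theta_i)|.$$

By (2), restricting the maximum to $s=0$ costs a factor of two and an additive constant.

Write $\xi_t(\theta)=\log\{u_t(\theta)/u_t(\theta_*)\}$. Then $|\xi_t|\le C\varrho$ and $E[e^{\xi_t}|Y_{1:t-1}]=1$. The compensator of $\log L_{0,t}=\sum_{n\le t}\xi_n$ is therefore
$$-\sum_{n\le t}E[e^{\xi_n}-1-\xi_n|Y_{1:n-1}].$$
By A.3(1), it varies by at most $C(1+d_i)$ on $D_i$.

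For the martingale part, the maximum over $t\le2K$ of the difference between two parameters is sub-Gaussian at scale $C\sqrt K\|\psi(\theta)-\psi(\theta')\|$. A continuous process on a subset of the unit ball of $\mathbb R^q$ whose increments are sub-Gaussian at the scale of the distance has a sub-Gaussian oscillation. This is the chaining bound [19, Section 2.2], whose proof applies unchanged to increments measured in a norm. Hence, for some $C_2$,

$$\mathbb P\{\Delta_i>C_2(1+d_i)+x\}\le Ce^{-cx^2}.\tag{18}$$

The case $i=0$ proves (a).

**Tails.** Let $L_i^*=\max_{\mathcal I_K}L_{s,t}(\theta_i)$. Every interval in $\mathcal I_K$ contains one of at most 16 fixed blocks $(s_0,s_1]$ of length $\lfloor K/4\rfloor$. By (2), $L_{s,t}\le CL_{s,s_0}L_{s_0,s_1}L_{s_1,t}$. The outer factors are mean-one non-negative martingales, as $s$ decreases and $t$ increases respectively. The square roots of their maxima have expectation at most 2. By (3) and (17), $E(L_i^*)^{1/2}\le Ce^{-cd_i^2}$. With (18) and the Cauchy–Schwarz inequality, this gives

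$$E(L_i^*e^{\Delta_i})^{1/4}\le Ce^{-cd_i^2}.\tag{19}$$

The integral in (c) is at most $\sum_{d_i\ge x-1}\mu_0(D_i)L_i^*e^{\Delta_i}$. Taking fourth roots term by term proves (c).

By (18), (19) and union bounds, the variables

$$\Xi'=\max\{d_i:L_i^*e^{\Delta_i}\ge1\},\qquad \Xi''=\max_i\{\Delta_i-(C_2+1)d_i\}$$

have Gaussian tails, uniformly in $K$. For $(s,t]\in\mathcal I_K$, the maximum of $L_{s,t}$ is at least one, so it is attained in some $D_i$ with $d_i\le\Xi'$. If $\varrho(\theta_i)$ is below a sufficiently small constant, then $\mu_0(D_i)\ge cK^{-q/2}$ and

$$\Gamma_{s,t}\le CK^{q/2}e^{2\Delta_i}\le CK^{q/2}e^{2\Xi''+2(C_2+1)\Xi'}.$$

Otherwise $\Xi'\ge c\sqrt K$, and Lemma 1 gives $\Gamma_{s,t}\le CK^d\le Ce^{\Xi'}$. Thus $\Xi_K=C(1+\Xi'+\Xi'')$ satisfies (a) and (b). $\Box$

## Appendix B. Proof of Lemma 3

By (16) and A.3(3), for $x\ge1$,

$$E[W_{0,k};S_{0,k}\le x\sqrt k]=\int\mathbb P_\theta(S_{0,k}\le x\sqrt k)\,\mu_0(d\theta)\le Cx^qk^{-q/2}.\tag{20}$$

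We also use a convolution bound. Let $v$ be non-increasing, with $v(\lceil s/n\rceil)\le n^qv(s)$. One of $n+1$ numbers with sum $s$ is at least $s/(n+1)$, so

$$\sum_{k_0+\dots+k_n=s}\ \prod_iv(k_i)\le(n+1)^{q+1}v(s)\Big(\sum_kv(k)\Big)^n.\tag{21}$$

**(a)** Let $\Omega_{B,T}$ be the event that $S_{s,s+k}\le B\sqrt{k\log(eT/k)}$ for every interval $(s,s+k]\subset(0,T]$. Cover the intervals of each dyadic length $K<2T$ by $O(T/K)$ blocks of length $2K$. By (15),

$$\mathbb P(\Omega_{B,T}^c)\le C\sum_K(T/K)(2eT/K)^{-cB^2},$$

which tends to zero as $B\to\infty$, uniformly in $T$.

On $\Omega_{B,T}$, each $W_{s,s+k}$ can be multiplied by the indicator of its own constraint. By (20), the product has mean at most $v(k)$, and it depends only on the data in that interval. By (3) and (21),

$$E[R_{0,s};\Omega_{B,T}]\le v(s)\sum_{n\ge1}(n+1)^{q+1}(C\epsilon\bar v)^n\le C\epsilon\bar v\,v(s).$$

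**(b)** Use the same truncation, and bound $1\{\sum_ik_i\le T\}$ by $\exp(\lambda-\lambda\sum_ik_i/T)$, where $\lambda\ge1$. This gives

$$E\Big[C_1\epsilon\sum_{s<T}U_{s,T};\Omega_{B,T}\Big]\le e^\lambda\sum_{n\ge1}\Big(C\epsilon\sum_{k\le T}v(k)e^{-\lambda k/T}\Big)^n.$$

Since $v(k)\le CBT^{1/4}k^{-3/4}$, the bracket on the right is at most $CB\sqrt\beta\,\lambda^{-1/4}$. Choose $\lambda=\lambda(B,\beta)$ to make it at most $1/2$. Markov's inequality, followed by $B\to\infty$, proves tightness.

**(c)** Put $\ell=\log\log T$. Applying (15) at $O(\log T)$ dyadic times shows that, w.h.p., $S_{0,s}\le C\sqrt{s\ell}$ for all $s\le T$. The upper bound follows from (20).

For the lower bound, fix a small $\delta>0$ and let

$$I=\sum_{\sqrt T\le s\le T}\int_{\varrho^2\le\delta\ell/s}L_{0,s}\,d\mu_0.$$

The term with index $s$ has mean comparable to $\delta\ell/s$, so $EI\ge c\delta\ell\log T$. With $\xi_t$ as in Appendix A,

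$$E[e^{\xi_t(\theta)+\xi_t(\theta')}|Y_{1:t-1}]=1+E[(e^{\xi_t(\theta)}-1)(e^{\xi_t(\theta')}-1)|Y_{1:t-1}]\le1+C\varrho(\theta)\varrho(\theta').$$

For $s\le s'$, and $\theta,\theta'$ in the corresponding domains of integration, it follows that

$$E[L_{0,s}(\theta)L_{0,s'}(\theta')]\le\exp\big(C\delta\ell\sqrt{s/s'}\big).$$

This is $1+o(1)$ when $s'\ge\ell^4s$. The other pairs carry a fraction $O(\log\ell/\log T)$ of $(EI)^2$, and for them the bound is at most $\sqrt{\log T}$ if $\delta$ is small enough. Hence $EI^2\le(1+o(1))(EI)^2$, and Chebyshev's inequality proves the lower bound.

**(d)** Split the expectation according to the integer part $i$ of $S_{0,k}/\sqrt k$. Hölder's inequality, (15) and (20) give

$$EW_{0,k}^{3/4}\le C\sum_{i\ge0}\{(i+1)^qk^{-q/2}\}^{3/4}e^{-ci^2}\le Ck^{-3q/8}.$$

This bound is summable because $q\ge3$. Take the power $3/4$ term by term in the definition of $R_{0,s}$, and apply (3) and (21). For small $\epsilon$,

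$$ER_{0,s}^{3/4}\le Cs^{-3q/8}\sum_{n\ge1}(n+1)^{q+1}(C\epsilon^{3/4})^n\le C\epsilon^{3/4}s^{-3q/8}.\qquad\Box$$
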